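# Sharp limits to multistability in social games with aspiration-driven players

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well-mixed population whose members compare their payoffs with a common aspiration can settle at several levels of cooperation. Aguilar-Janita *et al.* found a game with three stable levels up to an effective temperature $\theta\simeq0.18$. We determine how far this effect can be pushed in the mean-field dynamics with two strategies and arbitrary payoffs. For two-player games, the largest possible number of stable states is three for $0<\theta<1/(3+\ln2)$, two for $1/(3+\ln 2)\le\theta<1/2$, and one for $\theta\ge1/2$. For groups of $n+1$ players, it is $1+n/(1+\theta)^2$ up to absolute constant factors, uniformly in $n$ and $\theta>0$. For groups of even size, we also find the exact temperature from which every game has a single steady state.

## I. Introduction

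Aspiration-driven players tend to keep a strategy when it pays more than they expect, and to abandon it otherwise [1,2]. Most of the theory of this rule concerns the average abundance of cooperators. Du *et al.* [3] gave a weak-selection criterion for multiplayer games and asked for analytical results at arbitrary selection intensity. Later work treated the deterministic Prisoner's Dilemma [4], heterogeneous update rules beyond weak selection [5], and the comparison with imitation in public goods games [6].

Aguilar-Janita, Khalil, Leyva, and Sendiña-Nadal [7] removed the usual restrictions on the payoffs and found that the final state can depend on the initial one even when decisions are noisy. One of their games has three stable states, two of which vanish at $\theta\simeq0.18$. At $\theta=0.5$, their simulations show no dependence on the initial condition. This leaves open how many stable states the best choice of game can sustain, and up to what temperature.

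Such questions have been studied for other rules. The replicator equation with $n$ co-players has at most $n$ isolated interior equilibria [8], and hence at most $\lceil n/2\rceil+1$ stable states. Logit choice has the Curie–Weiss uniqueness threshold [9] and spectral extensions of it [10]. With two strategies, these rules involve only a payoff difference, whereas aspiration involves the two payoffs separately. General Wronskian estimates for sums of exponentials [11] do apply. They give $O(n)$ steady states, but no dependence on temperature and no matching examples.

In this work we solve the problem exactly for the model of Ref. [7], and up to constant factors for all group sizes. Section II defines the model. Section III treats two-player games, Sec. IV the onset of multistability, and Sec. V the number of states in large groups. We conclude in Sec. VI. The Appendices contain the longer proofs.

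## II. Model definition

We consider an infinite, well-mixed population with a fraction $\rho$ of cooperators. Each agent meets $n\ge1$ co-players. If $k$ of them cooperate, a cooperator earns $A_k$ and a defector earns $B_k$. For $n=1$ we use the standard names $(A_0,A_1,B_0,B_1)=(S,R,P,T)$.

Given the aspiration $m$ and the effective temperature $\theta=1/\beta>0$, we normalize as in Refs. [2,7]:
$$
a_k=\beta\,\frac{A_k-m}{\max_j|A_j-m|},\qquad b_k=\beta\,\frac{B_k-m}{\max_j|B_j-m|},
$$
where the denominators are assumed to be nonzero. Choosing a game and an aspiration thus amounts to choosing two sequences with
$$
\max_k|a_k|=\max_k|b_k|=\beta. \tag{1}
$$
Let $K$ be binomial with parameters $n$ and $\rho$, and put $a=\mathbb E\,a_K$ and $b=\mathbb E\,b_K$. The dynamics is
$$
\frac{d\rho}{dt}=F(\rho)=\frac{1-\rho}{1+e^{b}}-\frac{\rho}{1+e^{a}}. \tag{2}
$$
For $n=1$ this is the mean-field equation of Ref. [7]. All our upper bounds use only $|a_k|,|b_k|\le\beta$. They therefore also cover the infinite-population limit of the unnormalized model [3], with $\beta$ equal to the selection intensity times the largest distance between a payoff and $m$.

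We regard $a$ and $b$ as polynomials of degree at most $n$ in $y=2\rho-1$. With $\phi(u)=\ln(1+e^u)$, the force $F$ has the same sign as each of
$$
f(y)=(1-y)e^{a}-(1+y)e^{b}-2y, \tag{3}
$$
$$
H(y)=\phi(a)-\phi(b)-2\operatorname{artanh}y. \tag{4}
$$
The function $f$ is analytic and $f(-1)>0>f(1)$, so the steady states are finite in number. A steady state is *stable* if $F$ passes through it from positive to negative values. A game with $\nu$ stable states has $2\nu-1$ sign changes of $F$, and a small perturbation cannot decrease $\nu$.

We denote by $\nu(n,\theta)$ the largest number of stable states over all payoffs and aspirations.

## III. Theory for two-player games

**Result 1.** *Let $\theta^*=1/(3+\ln2)\simeq0.2708$. Then*
$$
\nu(1,\theta)=\begin{cases}3,&0<\theta<\theta^*,\\ 2,&\theta^*\le\theta<1/2,\\ 1,&\theta\ge1/2.\end{cases}
$$
*Moreover, three stable states require $R>S$ and $P>T$.*

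In particular, no Prisoner's Dilemma or Snowdrift game has three stable states at positive temperature, whatever the aspiration. The range $\theta\ge1/2$ is the case $n=1$ of Result 2 below. Here we prove the rest.

### A. Games with two and three stable states

For $a=-b=\beta y$ we have $H=\beta y-2\operatorname{artanh}y$. This is the Curie–Weiss equation, which has two stable states for every $\beta>2$.

Now let $\beta>3+\ln2$. For $0<\gamma<\beta$, take $a=\gamma-\beta+\gamma y$ and $b=\gamma-\beta-\gamma y$. These satisfy Eq. (1), and
$$
f=2y\left[e^{\gamma-\beta}\psi(y)-1\right],
$$
$$
\psi(y)=\frac{\sinh\gamma y}{y}-\cosh\gamma y=\gamma-1+\frac{\gamma^2(\gamma-3)}6y^2+O(y^4).
$$
Define $\gamma_0>3$ by $\gamma_0+\ln(\gamma_0-1)=\beta$. For $\gamma=\gamma_0$, the bracket vanishes at $y=0$ and is positive at some $y_0\in(0,1)$. For slightly smaller $\gamma$, it is negative at $0$ and still positive at $y_0$. It is always negative at $1$. Since $f$ is odd, it has five sign changes, and there are three stable states.

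In the notation of Ref. [7], these games belong to case I with $\sigma=\tau$. As $\theta\uparrow\theta^*$, they approach a tricritical point at $\sigma=\tau=-(3+\ln2)/(3-\ln2)\simeq-1.60$.

### B. Optimality of the construction

For a general game, write $a=\alpha_1+\lambda_1y$, $b=\alpha_2+\lambda_2y$, and $\lambda_3=0$. Then
$$
-f=\sum_{i=1}^3c_i(y-r_i)e^{\lambda_iy},\qquad c=(e^{\alpha_1},e^{\alpha_2},2),\quad r=(1,-1,0). \tag{5}
$$
By Rolle's theorem, a nonzero sum of $j$ exponentials with linear coefficients has at most $2j-1$ real zeros. Hence there are at most three stable states. If there are three, then $f$ has five distinct zeros and the $\lambda_i$ are distinct.

The idea is to recover the game from these five zeros. In Appendix A we associate with them a smooth symmetric function $\ell$ on $\mathbb R^5$ such that
$$
\partial_1^2\ell>0,\qquad \partial_1\partial_j\ell\le0\quad(j\ne1), \tag{6}
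$$
and
$$
c_i\propto\frac{e^{\ell(\Lambda_i)}}{\prod_{j\ne i}(\lambda_i-\lambda_j)^2},\qquad r_i=u_i+\sum_{j\ne i}\frac2{\lambda_i-\lambda_j}. \tag{7}
$$
Here $\Lambda_i=(\lambda_i,\lambda_j,\lambda_j,\lambda_k,\lambda_k)$ for $\{i,j,k\}=\{1,2,3\}$, and $u_i=\partial_1\ell(\Lambda_i)$.

We first fix the signs of the slopes. By Eq. (6), $\lambda_i>\lambda_j$ implies $u_i>u_j$. Summing the expressions for $r_i$ gives $u_1+u_2+u_3=0$. The largest exponent therefore has $r_i>0$, and the smallest has $r_i<0$. Thus $\lambda_1>0>\lambda_2$, which means $R>S$ and $P>T$.

Next we show that the slopes must be large. Put $\lambda_1=\gamma$ and $\lambda_2=-\delta$. Exchanging the two strategies if necessary, we assume $x=\delta/\gamma\ge1$, and we set $q=x+1/x-2$. Equation (7) gives
$$
u_1=1-\frac2\gamma-\frac2{\gamma+\delta},\qquad u_3=\frac2\gamma-\frac2\delta .
$$
Multiplying $u_1>u_3$ by $\gamma+\delta$, we obtain
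$$
\gamma+\delta>4+4x-2/x\ge6+2q. \tag{8}
$$

Finally, we bound the intercepts. Symmetry and Eq. (6) give
$$
\ell(\Lambda_3)-\ell(\Lambda_1)=\int_0^\gamma\partial_1\ell(s,\gamma,0,-\delta,-\delta)\,ds\ge\gamma u_3,
$$
$$
\ell(\Lambda_2)-\ell(\Lambda_3)=\int_{-\delta}^0\partial_1\ell(s,\gamma,\gamma,0,-\delta)\,ds\le\delta u_3 .
$$
Since $(\delta-\gamma)u_3=2q$, Eq. (7) yields
$$
\frac{e^{\alpha_1+\alpha_2}}4=\frac{c_1c_2}{c_3^2}\le\frac{\gamma^2\delta^2}{(\gamma+\delta)^4}\,e^{2q}\le\frac{e^{2q}}{16}. \tag{9}
$$
The asymmetry $q$ cancels between Eqs. (8) and (9):
$$
2\beta\ge-a_0-b_1=\gamma+\delta-\alpha_1-\alpha_2>6+\ln4 .
$$
Hence $\theta<\theta^*$, as claimed.

## IV. Critical temperature

For odd $n$, that is, for groups of even size, we define
$$
k_0=\frac{n-1}2,\qquad \theta_n=\frac n{2^n}\binom{n-1}{k_0}\sim\sqrt{\frac n{2\pi}} .
$$
The first values are $\theta_1=1/2$, $\theta_3=3/4$, and $\theta_5=15/16$.

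**Result 2.** *Let $n$ be odd. If $\theta\ge\theta_n$, every game has exactly one steady state. If $\theta<\theta_n$, some game has at least two stable states. For even $n$, the first statement holds for $\theta\ge\theta_{n+1}$ and the second for $\theta<\theta_{n-1}$.*

Consider first odd $n$ and the majority game $a_k=-b_k=\beta\operatorname{sgn}(k-n/2)$. Since $\phi(a)-\phi(-a)=a$,
$$
H'(y)=2\beta\theta_n(1-y^2)^{k_0}-\frac2{1-y^2}. \tag{10}
$$
For $\theta<\theta_n$, the steady state $y=0$ is unstable, so there is a stable state on each side of it.

Now take any game with $|a_k|,|b_k|\le1/\theta_n$. Put $p_a=\phi'(a)$ and $p_b=\phi'(b)$. Differentiating the binomial weights gives
$$
\rho(1-\rho)\frac{dH}{d\rho}=G-1,\qquad G=p_a\operatorname{Cov}(a_K,K)-p_b\operatorname{Cov}(b_K,K).
$$
If $G<1$ at every zero of $H$, there is only one zero. To bound $G$ we use two estimates proved in Appendix B:
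$$
\mathbb E|K-n\rho|\le\theta_n, \tag{11}
$$
$$
D(y)\equiv\frac{\mathbb E|K-k_0|}{\theta_n}\le1+y+(n-1)\Big(\frac{y^2}2-\frac{y^3}6\Big). \tag{12}
$$

At a zero with $a+b<0$ we have $p_a+p_b<1$, so Eq. (11) gives $G<1$.

At a zero with $a+b\ge0$, we center $K$ at $k_0$ in the first covariance and at $n-k_0$ in the second:
$$
\operatorname{Cov}(a_K,K)\le D(y)-\tfrac12a(1+ny),\qquad -\operatorname{Cov}(b_K,K)\le D(-y)-\tfrac12b(1-ny). \tag{13}
$$
With Eq. (12), this gives
$$
\begin{aligned}G\le{}&(1+y)\,p_a\Big(1-\frac a2\Big)+(1-y)\,p_b\Big(1-\frac b2\Big)\\&+\frac{n-1}2\Big[(p_a+p_b)y^2-y(ap_a-bp_b)-(p_a-p_b)\frac{y^3}3\Big].\end{aligned}
$$
The inequality $e^u(1-u)\le1$ is equivalent to $\phi'(u)(1-u/2)\le1/2$. The first line is therefore at most $1$, with equality only for $a=b=0$.

For the second line, $H=0$ implies that $a-b$ and $p_a-p_b$ have the sign of $y$, and that
$$
ap_a-bp_b=2\operatorname{artanh}y+\int_b^au\,\phi''(u)\,du .
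$$
Since $\phi''$ is even and positive and $a+b\ge0$, the product of $y$ and the integral is nonnegative. Thus $y(ap_a-bp_b)\ge2y^2$, and the second line is at most $0$.

We conclude that $G\le1$. Equality requires $a=b=y=0$ and equality in Eq. (13), which forces the majority game with $\beta=1/\theta_n$. For that game $H$ is strictly decreasing, by Eq. (10). This settles odd $n$.

For even $n$, note that a game can be given one more co-player by letting each agent ignore one co-player at random. This leaves the polynomials $a$ and $b$ unchanged. The new coefficients are convex combinations of the old ones, and the first and last are preserved. We apply this to an arbitrary game with $n$ co-players for uniqueness, and to the majority game with $n-1$ co-players for bistability.

## V. Number of stable states in large groups

**Result 3.** *There are absolute constants $C_1,C_2>0$ such that, for all $n\ge1$ and $\theta>0$,*
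$$
C_1\Big[1+\frac n{(1+\theta)^2}\Big]\le\nu(n,\theta)\le C_2\Big[1+\frac n{(1+\theta)^2}\Big]. \tag{14}
$$
*Moreover, $\nu(n,\theta)\le3(n+1)/2$ for all $\theta>0$. For fixed $n$ and sufficiently small $\theta$, we have $\nu(n,\theta)\ge n+1$, and $\nu(n,\theta)\ge n+2$ if $n$ is odd.*

We give the constructions here and prove the upper bounds in Appendix C.

### A. Low effective temperature

Take
$$
b(y)=-s\prod_{j=1}^n\Big(y+\frac j{n+1}\Big),\qquad a(y)=b(-y),
$$
with $s>0$ fixed by Eq. (1), so that $s\propto\beta$. On $(-1,0)$ we have $a<0$, while $b$ alternates in sign over $n+1$ intervals and is negative on the rightmost one.

As $\beta\to\infty$, $H$ tends to $-2\operatorname{artanh}y>0$ where $b<0$, and to $-\infty$ where $b>0$. For large $\beta$ this gives $n$ sign changes in $(-1,0)$. There is one more when $n$ is odd, because $H\to+\infty$ as $y\to-1$. Since $H$ is odd, it has at least $2n+1$ sign changes in total, and at least $2n+3$ for odd $n$.

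### B. Arbitrary effective temperature

We take $b_k=-a_k$, so that $H=a-2\operatorname{artanh}y$. We first cancel the second term with exponential accuracy using small payoffs, and then add an oscillation.

Let $\epsilon=\min(1,\beta)$ and $\kappa=n\epsilon^2\ge n/(1+\theta)^2$. Since $\nu\ge1$, we may assume that $\kappa$ exceeds a large absolute constant. We work in the window $|y|\le\epsilon/16$.

Define
$$
\eta_k=\sum_{j=1}^k\frac1j-\sum_{j=1}^{n-k}\frac1j,\qquad \xi_k=\frac{2k}n-1 .
$$
The identity $\sum_{j\le k}1/j=\int_0^1(1-v^k)/(1-v)\,dv$ gives
$$
\mathbb E\,\eta_K=\sum_{j=1}^n\frac{\rho^j-(1-\rho)^j}j .
$$
The corresponding infinite series equals $2\operatorname{artanh}y$, and its tail is at most $2(17/32)^n$ in the window.

We have $|\eta_k|\le n$ always, and $|\eta_k|\le4|\xi_k|$ when $|\xi_k|\le1/2$. Put $a_k^0=\eta_k$ if $|\xi_k|\le\epsilon/8$, and $a_k^0=0$ otherwise. Then $|a_k^0|\le\epsilon/2$.

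To bound the truncation error, we use Hoeffding's inequality:
$$
\Pr(|\xi_K|>\epsilon/8)\le2e^{-\kappa/512},\qquad \Pr(|\xi_K|>1/2)\le2e^{-n/11}.
$$
Also $\mathbb E\,\xi_K^2\le y^2+1/n\le2\epsilon^2$. By the Cauchy–Schwarz inequality,
$$
|\mathbb E\,a_K^0-2\operatorname{artanh}y|\le8\epsilon e^{-\kappa/1024}+(2n+2)e^{-n/11}\le C\epsilon e^{-\kappa/1024}. \tag{15}
$$
The constant $C$ is absolute, because $\epsilon\ge n^{-1/2}$ and $\kappa\le n$.

Now let $\zeta=\epsilon/64$ and
$$
a_k=a_k^0+s\cos[\zeta(2k-n)] .
$$
The quantity $\max_k|a_k|$ is at most $\beta$ at $s=\epsilon/2$ and diverges as $s\to\infty$. Some $s\ge\epsilon/2$ therefore satisfies Eq. (1).

The mean of the cosine is the real part of $(\cos\zeta+iy\sin\zeta)^n$. The modulus of this number is at least $\cos^n\zeta\ge e^{-\kappa/4096}$. Its argument, $n\arctan(y\tan\zeta)$, increases by at least $\kappa/1024$ across the window.

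At the points where the argument is a multiple of $\pi$, the oscillating term alternates in sign and has size at least $(\epsilon/2)e^{-\kappa/4096}$. For large $\kappa$ this exceeds the error in Eq. (15). Hence $H$ has at least $\kappa/(1024\pi)-2$ sign changes, which proves the lower bound in Eq. (14).

## VI. Conclusions

The three stable states found in Ref. [7] are the most that a two-player game can have at positive temperature. Their range can be extended from $\theta\simeq0.18$ to every $\theta<1/(3+\ln2)$, and no further. The value $\theta=0.5$ used in those simulations turns out to be exactly the lowest temperature at which every two-player game forgets its initial condition.

Larger groups behave differently. Multistability survives up to temperatures close to $\sqrt{n/2\pi}$, and at any fixed temperature the largest number of stable states grows linearly with $n$. At low temperature, aspiration sustains asymptotically at least twice as many stable states as the replicator equation.

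We have not determined the leading constant at low temperature, which lies between $1$ and $3/2$. The games of Sec. V have oscillating payoffs, and some of their states attract only weakly. The corresponding count for monotone payoffs, and the population size needed to observe these states, remain open.

## Appendix A: Exponential sums with five zeros

Here we prove Eqs. (6) and (7). Let $z_1<\dots<z_5$ be the zeros of $f$, and define
$$
I(\mu)=\frac{\det(e^{\mu_iz_j})_{i,j=1}^5}{\prod_{i<j}(\mu_j-\mu_i)} .
$$
This symmetric function is, up to a constant, the Harish-Chandra–Itzykson–Zuber integral [12]. We use its classical Gelfand–Tsetlin form.

Consider arrays with rows $x^{(k)}\in\mathbb R^k$ such that $x^{(5)}=z$ and $x^{(k+1)}_j\le x^{(k)}_j\le x^{(k+1)}_{j+1}$. Let $w_k$ be the sum of row $k$ minus the sum of row $k-1$, with row $0$ empty. Then
$$
I(\mu)=\int\exp\Big(\sum_k\mu_kw_k\Big)\,dx^{(1)}\cdots dx^{(4)} .
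$$
To check this, factor $e^{\mu_5z_j}$ out of column $j$, subtract consecutive columns, write each difference as an integral, and iterate. In particular, $I$ extends to a smooth positive function on $\mathbb R^5$.

Put $\ell=\ln I$. Then $\partial_i\partial_j\ell=\operatorname{Cov}(w_i,w_j)$ under the density $p$ proportional to the integrand. Hence $\partial_1^2\ell=\operatorname{Var}x^{(1)}>0$.

The set of arrays is closed under coordinatewise maxima and minima, and the exponent is linear. Therefore $p(x\vee x')\,p(x\wedge x')\ge p(x)\,p(x')$. Under any density with this property, increasing functions have nonnegative covariance, by the FKG inequality for densities [13]. It follows that
$$
\partial_1\partial_5\ell=-\operatorname{Cov}\Big(x^{(1)},\sum_jx^{(4)}_j\Big)\le0 .
$$
Symmetry now gives Eq. (6).

For six distinct exponents, consider
$$
\sum_{i=1}^6\frac{e^{\mu_iy}\,I\big((\mu_j)_{j\ne i}\big)}{\prod_{j\ne i}(\mu_i-\mu_j)} .
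$$
Up to a Vandermonde factor, this is the expansion of the determinant with columns $e^{\mu_iz_1},\dots,e^{\mu_iz_5},e^{\mu_iy}$. It therefore vanishes at every $z_j$. Let the exponents merge in pairs at $\lambda_1,\lambda_2,\lambda_3$. Each pair of terms is a difference quotient, and the sum tends to
$$
\sum_{i=1}^3\frac{I(\Lambda_i)\,e^{\lambda_iy}}{\prod_{j\ne i}(\lambda_i-\lambda_j)^2}\Big[y-\partial_1\ell(\Lambda_i)-\sum_{j\ne i}\frac2{\lambda_i-\lambda_j}\Big].
$$
This function and $f$ share five zeros. A nontrivial linear combination of them has a sixth zero and so vanishes identically. Comparison with Eq. (5) gives Eq. (7).

## Appendix B: Two binomial estimates

Let $n$ be odd. For $j=\lfloor n\rho\rfloor+1$, de Moivre's identity [14] reads
$$
\mathbb E|K-n\rho|=2j\binom nj\rho^j(1-\rho)^{n+1-j}.
$$
For fixed $j$, the right side is largest at $\rho=j/(n+1)$. There it equals $2\,n!\,(n+1)^{-n-1}v_jv_{n+1-j}$, with $v_j=j^j/(j-1)!$. The ratio $v_{j+1}/v_j=(1+1/j)^{j+1}$ decreases with $j$, so the product is largest at $j=(n+1)/2$. The resulting value is $\theta_n$, which proves Eq. (11).

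At $\rho=1/2$, symmetry gives $\mathbb E|K-k_0|=\mathbb E|K-n/2|=\theta_n$, so $D(0)=1$. Writing $K_r$ for a binomial variable with $r$ trials, we have
$$
\frac d{d\rho}\mathbb E|K-k_0|=n\,[\Pr(K_{n-1}\ge k_0)-\Pr(K_{n-1}<k_0)],
$$
so $D'(0)=1$. For $n=1$ this gives $D=1+y$. For $n\ge3$, the second $\rho$-derivative is $2n(n-1)\Pr(K_{n-2}=k_0-1)$, that is,
$$
D''(y)=(n-1)(1-y^2)^{k_0-1}(1-y)\le(n-1)(1-y).
$$
Integrating twice from $0$ proves Eq. (12).

## Appendix C: Upper bounds on the number of states

Let $\Psi=f/[(1-y)e^a]$. Direct differentiation in $y$ gives
$$
\Psi'=-\frac{e^{-a}h}{(1-y)^2},\qquad h=Ue^b+V, \tag{C1}
$$
where
$$
U=2+(1-y^2)(b'-a'),\qquad V=2-2y(1-y)a' .
$$
If there are $\nu$ stable states, then $h$ has at least $2\nu-2$ sign changes in $(-1,1)$.

### 1. A bound for all temperatures

We count these sign changes through the preimage of the real line under a rational map. This idea, the real dessin d'enfant, was used for a related equation by El Hilany and Tavenas [15].

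Perturbing $a$ and $b$, we may assume that $U$ and $V$ are coprime and that $b$ is not constant. Choose a compact interval $J\subset(-1,1)$ with the sign changes in its interior. For a large integer $j$, put $\Gamma=(U/V)(1+b/j)^j$. The equation $\Gamma=v$ has at least $2\nu-2$ solutions inside $J$, for some real regular value $v$ close to $-1$. Moreover,
$$
\Gamma'=\frac{(1+b/j)^{j-1}W_j}{V^2},\qquad W_j=(U'V-UV')(1+b/j)+b'UV .
$$

The real polynomial $W_j$ has degree at most $3n+1$. Its limit as $j\to\infty$ is nonzero, since $Ue^b/V$ is not constant. Substitution shows that this limit vanishes at $y=1$. For large $j$, then, $W_j$ has a zero near $1$, which by conjugation we may take outside the open upper half-plane. At most $3n$ zeros of $W_j$, counted with multiplicity, therefore lie in $J$ or in that half-plane.

The zeros of $W_j$ cut the interior of $J$ into open arcs. On each arc $\Gamma$ has no critical point, since a multiple pole would also be a zero of $W_j$. Call a *face* a component of the set where $\operatorname{Im}y>0$ and $\Gamma\notin\mathbb R\cup\{\infty\}$. Each arc borders a single face.

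The map $\Gamma$ sends a face properly onto a half-plane, with some degree $d$. By the Riemann–Hurwitz formula, the face contains at least $d-1$ critical points, counted with multiplicity, and these are zeros of $W_j$. The arcs bordering the face carry at most $d$ solutions of $\Gamma=v$, because each solution yields a different preimage of a point of that half-plane close to $v$.

Summing over these faces, the number of solutions is at most the number of arcs plus the number of zeros of $W_j$ in the upper half-plane. Hence $2\nu-2\le3n+1$, that is, $\nu\le3(n+1)/2$. This also proves the upper bound in Eq. (14) for $\theta\le4$.

### 2. A local bound

At high temperature we need a count that depends on growth rather than on degree. Jensen's formula alone does not suffice, because $e^b$ can be doubly exponentially large off the real axis.

**Lemma.** *Let $L\ge1$, and let $U,V,b$ be real polynomials in $z$, bounded by $e^L$ on $|z|\le100$. Suppose that each of $U$, $V$, and $h=Ue^b+V$ has modulus at least $e^{-L}$ somewhere in $[-2,2]$. Then $h$ has $O(L)$ distinct zeros in $[-2,2]$, with an absolute implied constant.*

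*Proof.* By Jensen's formula, $U$ and $V$ have $O(L)$ zeros in $|z|\le4$.

We also use the minimum modulus theorem [16]. It states that if $g$ is holomorphic on $|z|\le2er$, with $g(0)=1$ and $|g|\le e^{L}$, and if $0<\eta<1$, then $|g|\ge e^{-C(\eta)L}$ on $|z|\le r$ outside discs whose radii sum to at most $4\eta r$. We apply it to $U$ and $V$, centered and normalized at the points given in the hypothesis, with $r=6$ and $\eta=1/100$. The exceptional discs have total diameter less than $1$. Hence there is a circle $|z|=\varrho\in[3,4]$ on which $|U|,|V|\ge e^{-O(L)}$.

Let $M$ be the number of zeros of $h$ in $[-2,2]$, and put
$$
E=\frac{Ue^b}V,\qquad W=U_zV-UV_z+b_zUV,
$$
so that $E_z/E=W/(UV)$. We have $E=-1$ at every zero of $h$ where $UV\ne0$. Rolle's theorem, applied between the zeros of $UV$, gives at least $M-O(L)$ zeros of $W$ in $[-2,2]$.

Dividing out these zeros and using the maximum principle on $|z|\le20$, we find $|W|\le e^{O(L)}3^{-M}$ on $|z|\le4$. We now integrate $E_z/E$ along the circle. Unless $M=O(L)$ already, this gives
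$$
|E-E_0|\le\varepsilon|E_0|\quad\text{on }|z|=\varrho,\qquad E_0=E(\varrho),\quad\varepsilon=e^{O(L)}3^{-M}\le\tfrac14 .
$$
There are two cases.

- If $|1+E_0|>\varepsilon|E_0|$, Rouché's theorem shows that $h=V(1+E)$ has as many zeros inside the circle as $V$. Hence $M=O(L)$.
- Otherwise $|E_0|\le2$, and $|h|\le4\varepsilon e^L$ on the circle and therefore inside it. The hypothesis on $h$ gives $e^{-L}\le4\varepsilon e^L$, and again $M=O(L)$. ∎

### 3. High effective temperature

Let $\beta\le1/4$ and $y=\beta z$. Since $|\phi(a)-\phi(b)|\le\phi(\beta)-\phi(-\beta)=\beta$, all steady states lie in $|z|\le1/2$. We check the hypotheses of the Lemma with $L=C(1+n\beta^2)$, for a large absolute constant $C$.

For complex $z$,
$$
|a|,|b|\le\beta\Big(\frac{|1+y|+|1-y|}2\Big)^n\le\beta(1+|y|^2)^{n/2}\le\beta e^{n\beta^2|z|^2/2}.
$$
The prefactor $\beta$ cancels the factor $1/\beta$ in $d/dy=\beta^{-1}d/dz$. Cauchy's estimate then bounds $U$, $V$, and $b$ by $e^L$ on $|z|\le100$. The three lower bounds are as follows.

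- $V=2$ at $z=0$.
- $U/(1-y^2)$ is the $y$-derivative of $2\operatorname{artanh}y+b-a$, which increases by at least $4\beta$ across $|y|\le2\beta$. Hence $U\ge3/4$ somewhere in $|z|\le2$.
- At $y=2\beta$ we have $f\le2\sinh\beta-4\beta\le-\beta$, so $|\Psi|\ge\beta/2$. Since $\Psi$ vanishes somewhere in $|y|\le\beta/2$, we have $|\Psi'|\ge1/5$ at some real point with $|z|\le2$. There, Eq. (C1) gives $|h|\ge1/30$.

By the Lemma and Rolle's theorem, there are $O(1+n\beta^2)$ steady states. This proves the upper bound in Eq. (14) for $\theta\ge4$ and completes the proof of Result 3.
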